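# Minimum transfer time and order-optimal Lyapunov control of weakly driven quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time that a bounded field needs to bring an $N$-level closed quantum system from an arbitrary pure state close to a target eigenstate. The field is weak, the coupling graph is connected, and the spectrum satisfies a generic non-resonance condition. Suppose that each level is coupled to boundedly many others, or that the nonzero couplings have bounded ratios. Then the worst-case minimum time, multiplied by the field strength, equals a majorizing measure integral of the coupling graph, up to constants independent of $N$. For arbitrary couplings, another convex program determines it within a factor $O(\ln^{3/2}N)$. The lower bounds hold for all admissible controls. The upper bounds are attained by fields designed by switching between approximate bang-bang Lyapunov laws. On a grid with equal couplings, the scaled time has order $N$ in dimension one, $\sqrt N\ln N$ in dimension two, and $\sqrt N$ in each higher dimension.

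## 1 Introduction

Lyapunov methods generate quantum control fields by simulating a feedback loop and applying the recorded field in open loop [1]. Since decoherence and model errors accumulate, the duration of this field matters. Hou et al. [2] maximized the instantaneous decrease of the Lyapunov function and obtained a bang-bang law. Kuang, Dong and Petersen [3] showed that this law can chatter, and introduced switching and approximate bang-bang (ABB) laws for systems whose target is directly coupled to every other level. They also proved a tolerance to Hamiltonian errors that is inversely proportional to the transfer time. The speed of their laws was assessed by simulation. Finite-time laws were later found for two levels [4] and for ladders with $N-1$ fields [5].

To decide whether a law is rapid, one needs to know the best possible time. Exact solutions exist for two and three levels [6,7]. Grivopoulos and Bamieh [8] reduced slow minimum-energy transfer to a sub-Riemannian problem, and Boscain and Charlot [9] reduced such problems to real amplitudes. These reductions leave the size of the resulting distance undetermined. For a chain with a bounded sum of squared couplings, Stepanenko et al. [10] found a transfer time linear in the length. Estimates for general graphs [11,12], which concern unbounded controls, rest on consecutive two-level rotations and on norm or commutator inequalities. Applied to a weakly driven cubic grid, these two devices place the scaled time only between $N^{1/3}$ and $N$.

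This paper gives matching bounds for weak fields and non-resonant spectra. Give each transition a length equal to the inverse of its coupling strength. The main result, Theorem 5, shows that on connected graphs of bounded degree the worst-case minimum time at field strength $S$ has the order of
$$
\frac1S\,\min_\nu\max_j\int_0^{D}\frac{d\rho}{\sqrt{\nu(B(j,\rho))}} .
$$
Here $\nu$ is a probability on the levels, $B(j,\rho)$ is a ball and $D$ is the diameter. A discrete version holds for any degree when the couplings are comparable. A third formula covers arbitrary couplings within a factor $O(\ln^{3/2}N)$. Switched ABB laws attain all three upper bounds, without direct coupling to the target.

The mechanism is that moving a lump of population across an edge costs the same whatever its size, while moving $n$ lumps at once costs a factor $\sqrt n$. This is the cost structure of branched transport with exponent $1/2$ [13,14]. The integral above comes from the theory of stochastic processes [15], and our upper bound adapts the chaining radii of [16,17]. The lower bound uses transport costs as concave Lyapunov functions, whose gradients are analogues of Santambrogio's landscape function [18]. The third formula is related to vertex extremal length [19], and its proof uses greedy merging in the spirit of Klein and Ravi [20].

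Section 2 sets up the model and its averaged dynamics. Section 3 realizes averaged motions by Lyapunov control, and Section 4 constructs rapid motions. Section 5 proves the speed limits and the main result. Examples and conclusions are in Sections 6 and 7.

**Notation**

- $\mathcal P$: the probability vectors on $\{1,\dots,N\}$;
- $\delta_j$: the unit mass at $j$;
- $q(A)=\sum_{j\in A}q_j$ and $|q|=\sum_jq_j$, for a nonnegative vector $q$;
- $\|\cdot\|$: the Euclidean norm;
- $a_+=\max\{a,0\}$;
- $\mathbb E$: the time average of a quasi-periodic function;
- $c,C$: positive universal constants, which may change from line to line.

## 2 System model and averaged dynamics

### 2.1 The model

Consider
$$
i\dot\psi=\Big(H_0+\sum_{k=1}^m u_k(t)H_k\Big)\psi,\qquad \|u(t)\|\le S, \tag{1}
$$
where $\psi\in\mathbb C^N$ is a unit vector, $N\ge2$, $H_0=\mathrm{diag}[\lambda_1,\dots,\lambda_N]$, the $H_k$ are Hermitian and $u$ is real and measurable. The constraint $|u_k|\le S$ used in [3] lies between ours at strengths $S$ and $\sqrt m\,S$. Put $\omega_{jl}=\lambda_j-\lambda_l$ and
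$$
r_{jl}=\Big(\sum_k|(H_k)_{jl}|^2\Big)^{1/2}\quad(j\ne l),\qquad r_{jj}=0 .
$$
The *coupling graph* has an edge of length $\ell_{jl}=1/r_{jl}$ whenever $r_{jl}>0$. We assume:

**(A1)** The coupling graph is connected.

**(A2)** $\sum_jn_j\lambda_j\ne0$ for every nonzero integer vector with $\sum_j n_j=0$ and $\sum_j|n_j|\le8$.

Condition (A2) excludes finitely many hyperplanes. It implies that the frequencies $\omega_{jl}$, $j\neq l$, are distinct.

Fix a target level $f$. The *worst-case minimum time* is
$$
t^*_\varepsilon(S)=\sup_{\psi(0)}\ \inf\{t:\ |\psi_f(t)|^2\ge1-\varepsilon\text{ for some admissible }u\}.
$$

### 2.2 Three quantities attached to the graph

Let $d$ be the shortest-path distance, $D$ the diameter and $B(j,\rho)$ the closed ball. Let $\Delta$ be the largest degree, and let $r_{\min},r_{\max}$ be the extreme nonzero couplings. A superscript $\circ$ refers to the same graph with all lengths equal to one. Define
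$$
\mathcal M=\min_{\nu\in\mathcal P}\max_j\int_0^D\frac{d\rho}{\sqrt{\nu(B(j,\rho))}},\qquad
\mathcal M^\circ=\min_{\nu\in\mathcal P}\max_j\sum_{n=1}^{D^\circ}\frac1{\sqrt{\nu(B^\circ(j,n))}} . \tag{2}
$$
For $\phi\in\mathbb R^N$ and $a\in[0,\infty)^N$, put $|\nabla\phi|_l=\max_jr_{jl}|\phi_j-\phi_l|$ and $\mathcal D_a(\phi)=\sum_la_l|\nabla\phi|_l^2$. Define
$$
\mathcal E^2=\min_{\nu\in\mathcal P}\max_j\ \sup_{\phi:\ \phi_f=0}\big(2\phi_j-\mathcal D_\nu(\phi)\big). \tag{3}
$$
By rescaling $\phi$, a minimizer in (3) satisfies $\phi_j^2\le\mathcal E^2\mathcal D_\nu(\phi)$ whenever $\phi_f=0$. All three minimizations are convex in $\nu$.

### 2.3 Averaged dynamics

We use the real reduced system of [9].

**Definition 1.** A *motion* is a Lipschitz curve $x(s)\in[0,\infty)^N$, with bounded measurable real controls $v_{jl}=-v_{lj}$ on the edges, such that
$$
\dot x_j=\sum_lr_{jl}v_{jl}x_l\quad\text{a.e.} \tag{4}
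$$
Its populations are $p_j=x_j^2$. Its *cost* is $\int\|v\|\,ds$, where each edge is counted once in $\|v\|$. The infimum of the costs of motions from $p$ to $q$ is $\mathcal C(p,q)$.

The mass $|p|$ is conserved and need not be one. The function $\mathcal C$ is symmetric, satisfies the triangle inequality, and is unchanged when both arguments are multiplied by the same positive number. By a change of time, a motion of cost less than $\sigma\tau$ can be given duration $\tau$ and $\|v\|\le\sigma$. The Cauchy–Schwarz inequality gives, for $z\in\mathbb R^N$,
$$
|z\cdot\dot p|\le2\|v\|\,|z|_p,\qquad |z|_p^2:=\sum_{j<l}r_{jl}^2\,p_jp_l\,(z_j-z_l)^2 . \tag{5}
$$
Rescaling each control shows that
$$
\mathcal C^\circ/r_{\max}\le\mathcal C\le\mathcal C^\circ/r_{\min}. \tag{6}
$$
We shall compare $St^*_\varepsilon(S)$ with
$$
R=\sup_{p\in\mathcal P}\mathcal C(p,\delta_f),\qquad R'=\sup_{p\in\mathcal P}\ \inf_{q\in\mathcal P,\ q_f\ge1/2}\mathcal C(p,q).
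$$

**Lemma 1 (superposition).** *Given finitely many motions $(x^\alpha,v^\alpha)$ on one time interval, there is a motion with populations $\sum_\alpha p^\alpha$ and $|v_{jl}|\le\max_\alpha|v^\alpha_{jl}|$. In particular,*
$$
\mathcal C\Big(\sum_\alpha p^\alpha,\sum_\alpha q^\alpha\Big)^2\le\sum_\alpha\mathcal C(p^\alpha,q^\alpha)^2 . \tag{7}
$$

**Proof.** Put $x_j=(\sum_\alpha (x^\alpha_j)^2)^{1/2}$. Let $v_{jl}=\sum_\alpha v^\alpha_{jl}x^\alpha_jx^\alpha_l/(x_jx_l)$ if $x_jx_l>0$, and $v_{jl}=0$ otherwise. The bound on $v_{jl}$ is Cauchy–Schwarz. Where $x_j>0$, differentiation gives (4). On $\{x_j=0\}$ both sides of (4) vanish a.e. For (7), first give all the motions duration one, with $\|v^\alpha\|$ at most slightly above $\mathcal C(p^\alpha,q^\alpha)$. ∎

Thus any part of the population can be moved while the remainder stays at rest, at no extra cost.

**Lemma 2 (absorption).** *Let $q\ne0$ be supported on levels joined to $l$ by edges of length at most $L$, and let $b\ge0$. Then*
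$$
\mathcal C\big(q+b\delta_l,\ (|q|+b)\delta_l\big)\le L\min\big\{\pi/2,\sqrt{|q|/b}\big\}.
$$

**Proof.** Take $x_l=\sqrt{|q|+b}\,\cos\theta$ and $x_j=\sqrt{(|q|+b)q_j/|q|}\,\sin\theta$ for $j\ne l$. Let $\theta$ decrease at unit speed from $\arctan\sqrt{|q|/b}$ to $0$. Then (4) holds with $v_{jl}=-\ell_{jl}\sqrt{q_j/|q|}$ on the edges at $l$ and zero on the others, and $\|v\|\le L$. ∎

Repeating this along a shortest path *carries* a point mass from $j$ to $l$ at cost $\frac\pi2d(j,l)$. The control used does not depend on the size of the mass.

The next statement is a standard kind of averaging argument; compare [8].

**Theorem 1.** *Under (A1) and (A2), $\liminf_{S\to0}St^*_\varepsilon(S)\ge\sqrt2\,R'$ for $0<\varepsilon\le1/2$.*

**Proof.** Let $\tau$ exceed the lower limit, and fix $\psi(0)$. Along a sequence $S\to0$, some control reaches fidelity $1/2$ by time $\tau/S$. Switch it off afterwards. In the slow time $s=St$, the vector $\varphi=e^{iH_0t}\psi$ satisfies
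$$
i\dot\varphi_j=\sum_{k,l}(H_k)_{jl}\,g_{kjl}(s)\,\varphi_l,\qquad g_{kjl}(s)=S^{-1}u_k(s/S)\,e^{i\omega_{jl}s/S}. \tag{8}
$$
Along a subsequence, $\varphi$ converges uniformly on $[0,\tau]$ and $g$ converges weakly-$*$ in $L^\infty$. The limits, denoted by the same letters, satisfy the differential equation in (8).

On any fixed interval, the functions $e^{i\omega_{jl}s/S}$, $j\ne l$, become orthonormal for normalized Lebesgue measure as $S\to0$. Bessel's inequality and Lebesgue differentiation give $\sum_k\sum_{j\ne l}|g_{kjl}|^2\le1$ a.e.

Put $x_j=|\varphi_j|$ and
$$
v_{jl}=\frac{\ell_{jl}}{x_jx_l}\,\Im\Big(\bar\varphi_j\varphi_l\sum_k(H_k)_{jl}g_{kjl}\Big),
$$
with $v_{jl}=0$ when $x_jx_l=0$. Since $g_{klj}=\bar g_{kjl}$, this is a motion with $\|v\|^2\le1/2$. It starts from the populations of $\psi(0)$ and ends with $p_f\ge1/2$. Hence $R'\le\tau/\sqrt2$. ∎

## 3 Switching approximate bang-bang Lyapunov control

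Let $P$ be a real diagonal matrix, identified with the vector of its entries, and let $V=\langle\psi|P|\psi\rangle$. Then $\dot V=u\cdot T_P$, where $T_P\in\mathbb R^m$ has components $T_{P,k}=-i\langle\psi|[P,H_k]|\psi\rangle$. We use the smooth admissible law
$$
u=-S\,\frac{\tanh\|T_P\|}{\|T_P\|}\,T_P, \tag{9}
$$
for which $\dot V\le0$. When $m=1$ this is the first ABB law of [3], with the hardness parameter absorbed into $P$. Adding a multiple of the identity to $P$ does not change (9).

**Theorem 2.** *Assume (A1) and (A2). Let $\psi(0)$ have strictly positive populations $p^0$, and let $\tau>5\,\mathcal C(p^0,\delta_f)$ and $0<\varepsilon<1$. There is a step function $P(s)$ on $[0,\tau]$ such that, for all small $S$, the law (9) with $P=P(St)$ gives $|\psi_f(\tau/S)|^2\ge1-\varepsilon$. Moreover,*
$$
\limsup_{S\to0}St^*_\varepsilon(S)\le5R. \tag{10}
$$

**Proof.** *Step 1: the average size of $T_P$.* Write $\psi=e^{-iH_0t}\varphi$ and freeze $\varphi$, with populations $p$. Then
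$$
T_{P,k}=\sum_{j\ne l}c_{jl}e^{i\omega_{jl}t},\qquad c_{jl}=-i(P_j-P_l)(H_k)_{jl}\bar\varphi_j\varphi_l .
$$
Let $A=(|c_{jl}|)$, a symmetric matrix with zero diagonal. We have $\mathbb E\,T_{P,k}^2=\operatorname{tr}A^2$, and summing over $k$ gives $\mathbb E\|T_P\|^2=2|P|_p^2$.

By (A2), a product of four terms has nonzero average only if its second indices are a permutation of its first indices. Permutations with a fixed point contribute nothing. There remain six four-cycles and three double transpositions, so
$$
\mathbb E\,T_{P,k}^4\le6\operatorname{tr}A^4+3(\operatorname{tr}A^2)^2\le9(\mathbb E\,T_{P,k}^2)^2 .
$$
By Cauchy–Schwarz, $\mathbb E\|T_P\|^4\le9(\mathbb E\|T_P\|^2)^2$. Hölder's inequality now gives
$$
\mathbb E\|T_P\|\ge\tfrac{\sqrt2}3\,|P|_p . \tag{11}
$$

*Step 2: a reference motion.* Take a motion from $p^0$ to $\delta_f$ with duration $\tau$ and $\|v\|\le1/5$. Superpose the fraction $1-\varepsilon/2$ of it with the mass $\frac\varepsilon2p^0$ at rest. By Lemma 1 and (5), the resulting populations satisfy
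$$
p(s)\ge\tfrac\varepsilon2p^0,\qquad p_f(\tau)\ge1-\tfrac\varepsilon2,\qquad |P\cdot\dot p(s)|\le\tfrac25|P|_{p(s)}\ \text{ for all }P. \tag{12}
$$

*Step 3: choice of $P$.* Normalize $P_f=0$. By (A1), $|\cdot|_p$ is then a norm for positive $p$. Put
$$
\Psi(\varphi,P)=\mathbb E\ln\cosh\|T_P\|.
$$
This function is smooth. When $\varphi$ has positive populations $p(\varphi)$, its Hessian in $P$ is positive definite, and (11) gives $\Psi\ge\frac{\sqrt2}3|P|_{p(\varphi)}-\ln2$.

Let $\mathcal K$ be the compact set of pairs $(\varphi,\xi)$ with $\|\varphi\|=1$, $p(\varphi)\ge\frac\varepsilon2p^0$, $\sum_j\xi_j=0$ and $|P\cdot\xi|\le\frac25|P|_{p(\varphi)}$ for all $P$. Since $\frac25<\frac{\sqrt2}3$, the function $P\mapsto\Psi+P\cdot\xi$ is coercive for $(\varphi,\xi)$ near $\mathcal K$. Its unique minimizer $\Pi(\varphi,\xi)$ is smooth there, by the implicit function theorem.

Let $\dot\varphi=X(\varphi,P)$ be the closed loop (8), (9) averaged over $t$. For every diagonal $Q$, its solutions satisfy
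$$
\frac d{ds}\,Q\cdot p(\varphi)=-\mathbb E\Big[\frac{\tanh\|T_P\|}{\|T_P\|}\,T_P\cdot T_Q\Big]=-\partial_P\Psi\cdot Q .
$$
For $P=\Pi(\varphi,\xi)$, the right side equals $Q\cdot\xi$. Hence the local Carathéodory solution of
$$
\dot\varphi=X\big(\varphi,\Pi(\varphi,\dot p(s))\big),\qquad\varphi(0)=\psi(0),
$$
has populations exactly $p(s)$. By (12), $(\varphi(s),\dot p(s))$ remains in $\mathcal K$, so the solution extends to $[0,\tau]$. The function $s\mapsto\Pi(\varphi(s),\dot p(s))$ is bounded and measurable.

*Step 4: return to (1).* Approximate this function in $L^1$ by uniformly bounded step functions. By Gronwall's inequality, one of them gives final fidelity greater than $1-\varepsilon$ in the averaged system. Now apply the averaging theorem [21] on each step. It states that, for a vector field smooth in $\varphi$ and quasi-periodic in $t=s/S$, solutions converge to those of the averaged field as $S\to0$, uniformly on bounded $s$-intervals. This proves the first assertion.

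For (10), let $\tau>5R$. Choose a finite $\frac12\sqrt\varepsilon$-net of the unit sphere consisting of states with positive populations. Apply the first assertion to each net point with accuracy $\varepsilon/4$, and record the fields. For an arbitrary initial state, apply the field of a nearest net point. By unitarity, the final component orthogonal to the target has norm at most $\sqrt\varepsilon$. ∎

**Remark 1.** The matrices $P(s)$ depend on the initial state, and their smallest entry need not be at the target. They may collect population at intermediate levels.

## 4 Construction of rapid motions

### 4.1 Merging populations scale by scale

**Lemma 3.** *Let $\nu\in\mathcal P$ and let $n_0\ge0$ be an integer. Put*
$$
\rho_n(j)=\min\{\rho\geq0:\nu(B(j,\rho))\ge16^{-n}\},\qquad A=\max_j\int_0^D\min\big\{4^{n_0},\nu(B(j,\rho))^{-1/2}\big\}\,d\rho .
$$
*There is a set $Y$ of levels such that $d(j,Y)\le2\rho_{n_0}(j)$ for all $j$, and $\mathcal C(p,\delta_f)\le38A$ for every $p\in\mathcal P$ supported on $Y$.*

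**Proof.** The radius $\rho_n(j)$ is 1-Lipschitz in $j$ and nonincreasing in $n$. The inequality $\rho<\rho_n(j)$ means $4^n<\nu(B(j,\rho))^{-1/2}$. Summing a geometric series under the integral gives
$$
\sum_{n=0}^{n_0}4^n\rho_n(j)\le\tfrac43A. \tag{13}
$$

For each $n$, scan the levels in order of increasing $\rho_n$. Put $y$ in $Y_n$ unless a previously selected level lies within distance $2\rho_n(y)$ of it. Then $d(j,Y_n)\le2\rho_n(j)$ for all $j$. The balls $B_{n,y}=B(y,\rho_n(y))$, $y\in Y_n$, are disjoint, so $Y_0$ is a single level. Take $Y=Y_{n_0}$.

If $j\in B_{n,y}$, then $\rho_n(j)\ge\rho_n(y)/2$. Otherwise $j$ was scanned before $y$, and a level selected before $y$ lies within $2\rho_n(j)+\rho_n(y)<2\rho_n(y)$ of $y$, which is impossible. For $n\ge1$ and $j\in B_{n,y}$, it follows that
$$
\rho_{n-1}(y)\le\rho_{n-1}(j)+\rho_n(y)\le3\rho_{n-1}(j).
$$

For $1\le n\le n_0$, link each $y\in Y_n$ to a fixed nearest point of $Y_{n-1}$. The length of this link satisfies $L_{n,y}\le6\rho_{n-1}(j)$ for all $j\in B_{n,y}$. Since $\nu(B_{n,y})\ge16^{-n}$, disjointness and (13) give
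$$
\sum_{n,y}4^{-n}L_{n,y}\le6\sum_j\nu_j\sum_{n=1}^{n_0}4^n\rho_{n-1}(j)\le32A. \tag{14}
$$

Next follow the links from some $y\in Y$, and call their lengths $L_{n_0},\dots,L_1$. The triangle inequality gives $L_n\le\sum_{n'>n}L_{n'}+2\rho_{n-1}(y)$. So $Z=\sum_n4^nL_n$ satisfies $Z\le Z/3+\frac{32}3A$, that is,
$$
Z\le16A. \tag{15}
$$

Give the link $(n,y)$ a time slot of length $4^nL_{n,y}$. Slots with $n=1$ end at time $16A$, and every other slot ends when the slot of the following link begins. In its slot, a link is traversed by the carrying control with $\|v\|=\frac\pi24^{-n}$. By (15), each mass $p_y$ can follow its chain within $[0,16A]$.

Masses that share a link use the same control at the same time. The maximum in Lemma 1 therefore counts each link only once, and (14) gives $\int\|v\|^2ds\le\frac{\pi^2}4\,32A$. By Cauchy–Schwarz, the whole mass reaches $Y_0$ at cost at most $\frac\pi2\sqrt{512}\,A$. Carrying it to $f$ adds at most $\frac\pi2D\le\frac\pi2A$. ∎

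### 4.2 Upper bounds

**Theorem 3.** *For every connected coupling graph:*

i) $R\le38\,\mathcal M$;

ii) $R\le C\mathcal M^\circ/r_{\min}$;

iii) $R\le C\mathcal E\ln^{3/2}N$.

**Proof.** *Conclusion i).* A minimizer $\nu$ for $\mathcal M$ is strictly positive, because small balls are singletons. Apply Lemma 3 with $n_0$ so large that $\rho_{n_0}\equiv0$. Then $Y$ contains every level.

*Conclusion ii).* By (6), assume unit lengths. Let $\nu$ be a minimizer for $M=\mathcal M^\circ\ge1$. Then $\nu(B(j,1))\ge M^{-2}$ for all $j$. Take the least $n_0\ge0$ with $4^{n_0}\ge M$. In Lemma 3 we have $\rho_{n_0}\le1$ and $A\le5M$. So every level is within distance 2 of $Y$, and mass on $Y$ can be rearranged arbitrarily on $Y$, or sent to $f$, at cost at most $CM$. It remains to bring all the mass to $Y$.

Put $\kappa=\lceil4M^2\rceil$. If $\kappa$ centres are sampled independently from $\nu$, their unit balls miss a given level with probability at most $e^{-4}<1/32$. Hence, for any nonnegative vector, some $\kappa$ unit balls cover all but $1/32$ of its mass.

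Apply this to $p\in\mathcal P$, and split the covered mass into one piece per ball. Absorb each piece into its centre and carry it to $Y$. By (7), this costs at most $\frac{3\pi}2\sqrt\kappa$. The result is $p'+q$, with $p'$ on $Y$ and $|q|\le1/32$.

Simply repeating this step would lose a logarithm. Instead we use $p'$ to make the later absorptions cheaper. Repeated covering gives a finite decomposition of $q$ into generations $n=1,2,\dots$. Generation $n$ has total mass at most $32^{-n}$ and consists of at most $\kappa$ pieces, each supported on a unit ball.

Consider a piece of generation $n$, with mass $\mu$ and centre $l$. Put $\beta=2^n$ and choose $y\in Y$ at distance $h\le2$ from $l$. Assign to this piece a reserve $\beta^{h+1}\mu$ at $y$. All the reserves total at most $\sum_n8^n32^{-n}=1/3<|p'|$, so they can be put in place at cost at most $CM$.

Along a shortest path from $y$ to $l$, let each level pass the fraction $1/\beta$ of its reserve to the next. Then $l$ holds a reserve $\beta\mu$. Let $l$ absorb the piece, and then let each level of the path absorb its successor, ending with $y$. These are at most five moves of Lemma 2 or its time reverse. In each one, the ratio of the moved mass to the stationary mass is at most $3/\beta$.

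By (7), treating all pieces together has squared cost at most $75\kappa\sum_n2^{-n}=75\kappa$. All the mass is now on $Y$, and the total cost is at most $CM$.

*Conclusion iii).* Suppose that $p$ occupies $n\ge1$ levels other than $f$. We reduce this number to at most $3n/4$ at cost at most $\pi\mathcal E(1+\sqrt{\ln n})$. Then $O(\ln N)$ repetitions finish the proof.

Put $\rho=2\mathcal E/\sqrt n$. Assign to $f$ those of the $n$ levels that lie within distance $\rho$ of it. For any other occupied level $j\neq f$ and any level $l$, let $L_{jl}$ be the least $L\ge\rho$ such that $l$ lies in $B(j,\rho)$ or is joined to it by an edge of length at most $L$. Put $L_{jl}=\infty$ if there is no such $L$.

The function $\phi=(\rho-d(j,\cdot))_+$ has $\phi_f=0$, $\phi_j=\rho$ and $|\nabla\phi|_l\le\rho/L_{jl}$. A minimizer $\nu$ in (3) therefore satisfies
$$
\sum_l\nu_lL_{jl}^{-2}\ge\mathcal E^{-2}.
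$$
Suppose that at least $n/2$ levels are still unassigned. Summing over them, we find an $l$ with $\sum_jL_{jl}^{-2}\ge n/(2\mathcal E^2)$. Order these lengths as $L_{(1)}\le L_{(2)}\le\cdots$. The first term of the sum is at most $\rho^{-2}=n/(4\mathcal E^2)$. Since $\sum_{h=2}^n1/h\le\ln n$, some $h\ge2$ satisfies
$$
L_{(h)}^2\le4\mathcal E^2\,\frac hn\ln n .
$$
Assign the corresponding $h$ levels to $l$ as one group. Repeat until fewer than $n/2$ levels are unassigned.

Now carry each assigned mass a distance at most $\rho$, either to its destination or to the neighbour of its destination that defines $L_{jl}$. By (7), this costs at most $\frac\pi2\rho\sqrt n=\pi\mathcal E$. Then absorb all the groups together. Their sizes sum to at most $n$, so Lemma 2 and (7) bound this cost by $\pi\mathcal E\sqrt{\ln n}$. Every group has at least two members, so at most $3n/4$ levels other than $f$ remain occupied. ∎

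## 5 Speed limits and the minimum transfer time

### 5.1 Concave Lyapunov functions

The function $V=P\cdot p$ is linear in the populations. Our lower bounds use an infimum of affine functions instead.

**Lemma 4.** *Let $\mathcal F$ be a nonempty family of pairs $(b,z)$ with $b\ge0$, $z\in[0,\infty)^N$ and $z_f=0$. Assume it is invariant under $(b,z)\mapsto(tb,z/t)$ for $t>0$. Put*
$$
W(p)=\inf_{(b,z)\in\mathcal F}(b+z\cdot p),\qquad W^*=\sup_{p\in\mathcal P}W(p).
$$
*Suppose that, for every $p\in(0,\infty)^N$, the infimum is attained at a pair with*
$$
\sum_jp_j\,r_{jl}^2\,(z_j-z_l)_+^2\le K^2\quad\text{for all }l. \tag{16}
$$
*Then $|W(p)-W(q)|\le2K\,\mathcal C(p,q)$ on $\mathcal P$, and $W^*\le7KR'$.*

**Proof.** The function $W$ is finite and concave, so it is locally Lipschitz on $(0,\infty)^N$. Take a motion of unit mass and $\eta>0$. Then $w(s)=W(p(s)+\eta\mathbf 1)$ is Lipschitz.

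Let $s$ be a point where $w$ and $p$ are differentiable, and choose the pair in (16) for $p(s)+\eta\mathbf 1$. The function $w-z\cdot p$ has a maximum at $s$, so $\dot w=z\cdot\dot p$ there. Also,
$$
|z|_p^2=\sum_lp_l\sum_jp_jr_{jl}^2(z_j-z_l)_+^2\le K^2 .
$$
By (5), $|\dot w|\le2K\|v\|$ a.e. Integrate and let $\eta\downarrow0$, noting that $W(p+\eta\mathbf 1)\downarrow W(p)$. This proves the first claim.

The function $W$ does not depend on $p_f$, and $W(tp)=\sqrt t\,W(p)$. So $W(q)\le W^*/\sqrt2$ when $q\in\mathcal P$ and $q_f\ge1/2$. Hence $(1-2^{-1/2})W^*\le2KR'$. ∎

The next lemma, proved in the Appendix, converts the cost of a transport tree into a ball integral.

**Lemma 5.** *Consider a tree rooted at $f$ whose vertices are levels. Let each edge $e$ have a length $L_e$ at least equal to the distance $d$ between its ends. Let $\mu$ be a probability on its vertices, and let $F_e$ be the mass that $e$ separates from $f$. Then $\nu=\frac12(\mu+\delta_f)$ satisfies*
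$$
\sum_{j:\,\mu_j>0}\mu_j\int_0^D\frac{d\rho}{\sqrt{\nu(B(j,\rho))}}\le C\Big(D+\sum_eL_e\sqrt{F_e}\Big).
$$

We also use the minimax theorem in the following form. If $I_1,\dots,I_N$ are real convex functions on a convex set, then
$$
\inf_\nu\max_jI_j(\nu)=\sup_{p\in\mathcal P}\inf_\nu\sum_jp_jI_j(\nu). \tag{17}
$$
Below, (17) is applied on strictly positive vectors. This does not change the infima, since our functions are nonincreasing and homogeneous, apart from a linear term.

### 5.2 Lower bounds

**Theorem 4.** *For every connected coupling graph:*

i) $\mathcal M\le C\sqrt\Delta\,R'$;

ii) $\mathcal M^\circ\le Cr_{\max}R'$;

iii) $\mathcal E\le7R'$.

**Proof.** In each case, $\mathcal F$ consists of the pairs $(|a|,z(a))$, where $a$ is a nonnegative vector for which $z(a)$ is finite. In the first two cases, $|a|+z(a)\cdot p$ is lower semicontinuous and coercive in $a$, so its infimum is attained for positive $p$.

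*Conclusion i).* Let $a$ be indexed by the edges. Let $z_j(a)$ be the minimum of $\sum_e\ell_e^2/a_e$ over paths from $j$ to $f$.

Take a minimizing $a$ and an edge with $g=z_j-z_l>0$. Adding $2\ell_{jl}^2/g$ to $a_{jl}$ lowers $z_j$ by at least $g/2$ and raises no component of $z$. Minimality gives $p_jg/2\le2\ell_{jl}^2/g$, that is, $p_jr_{jl}^2g^2\le4$. So (16) holds with $K=2\sqrt\Delta$.

For any pair in $\mathcal F$ and any $p\in\mathcal P$, choose a tree of cheapest paths to $f$. With $F_e$ computed from $p$,
$$
|a|+z\cdot p\ge\sum_{e\text{ in the tree}}\Big(a_e+\frac{F_e\ell_e^2}{a_e}\Big)\ge2\sum_e\ell_e\sqrt{F_e}.
$$
Taking $p=\delta_j$ gives $W^*\ge2\max_jd(j,f)\ge D$. Lemma 5 and (17) give $\mathcal M\le CW^*$. Now apply Lemma 4.

*Conclusion ii).* By (6), assume unit lengths. Let $a$ be indexed by the levels, and put $h_j=a(B(j,1))$. Let $z_j(a)$ be the minimum, over paths from $j$ to $f$, of $\sum1/h_y$, where $y$ runs over the levels of the path other than $f$.

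Adding $t>0$ to $a_l$ lowers $z_j$ by at least $1/h_j-1/(h_j+t)$ for each neighbour $j\ne f$ of $l$. At a minimizer, letting $t\downarrow0$ gives $\sum p_j/h_j^2\le1$, summed over these neighbours. Since $z_j-z_l\le1/h_j$, condition (16) holds with $K=1$. It remains to prove $\mathcal M^\circ\le CW^*$.

First take $j$ at distance $n\ge D/2$ from $f$. Any path from $j$ to $f$ contains one level at each distance $1,\dots,n$ from $f$. No level lies in more than three of their unit balls, so $z_j\ge n^2/(3|a|)$. Hence $W^*\ge D/\sqrt3$.

Now fix $p\in\mathcal P$ and a pair in $\mathcal F$, and put $w=|a|+z\cdot p$. Select $f$ as a centre. Scan the other levels in order of decreasing $h_j$, selecting each one that is at distance at least 3 from all earlier centres. Every $j$ then has a centre $y(j)$ within distance 2 such that $y(j)=f$ or $h_{y(j)}\ge h_j$. The unit balls of the centres are disjoint, so $\sum_yh_y\le|a|$, summed over centres.

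Join centres that are at distance at most 5, and charge $1/h_y$ for leaving a centre $y\ne f$. The image of a path from $j$ to $f$, stopped when it first reaches $f$, is a walk from $y(j)$ of no greater cost. Take a tree of cheapest walks, and let $\mu$ be the image of $p$ under $j\mapsto y(j)$. If $F_y$ is the mass on the tree edge leaving $y$, then $\sum_{y\ne f}F_y/h_y\le z\cdot p$. Therefore
$$
2\sum_{y\ne f}\sqrt{F_y}\le\sum_{y\ne f}\Big(h_y+\frac{F_y}{h_y}\Big)\le w .
$$
Apply Lemma 5 with $L_e=5$, and call its measure $\nu'$. Since $B(j,n)\supset B(y(j),\rho)$ for $\rho\le n-2$,
$$
\sum_jp_j\sum_{n=3}^D\nu'(B(j,n))^{-1/2}\le C(D+w).
$$
For the radii $n=1,2$, use $\nu''=a/|a|$. Since $z_j\ge1/h_j$ for $j\neq f$,
$$
\sum_{j\ne f}p_j\,\nu''(B(j,1))^{-1/2}\le\sqrt{|a|\;z\cdot p}\le w/2 .
$$
The term $j=f$ is controlled by $\nu'_f\ge1/2$. Take $\nu=\frac12(\nu'+\nu'')$, and then the infimum over $a$, to obtain
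$$
\inf_\nu\sum_jp_j\sum_{n=1}^D\nu(B(j,n))^{-1/2}\le C\big(D+W(p)\big). \tag{18}
$$
By (17), $\mathcal M^\circ\le CW^*$.

*Conclusion iii).* Put $z_j(a)=\sup_{\phi_f=0}(2\phi_j-\mathcal D_a(\phi))$. For positive $p$, consider the following program in vectors $\phi^1,\dots,\phi^N$ that vanish at $f$:
$$
\text{maximize }\ 2\sum_jp_j\phi^j_j\quad\text{subject to }\ \sum_jp_j|\nabla\phi^j|_l^2\le1\ \text{ for all }l.
$$
Its feasible set is convex and compact, zero is strictly feasible, and its Lagrange dual function is $|a|+z(a)\cdot p$. By strong duality, the dual minimum is attained, and each optimal $\phi^j$ attains $z_j(a)$. Using $\phi^j$ as a competitor for $z_l$ gives
$$
z_l\ge z_j-2(\phi^j_j-\phi^j_l).
$$
Thus $r_{jl}(z_j-z_l)_+\le2|\nabla\phi^j|_l$, and the constraints give (16) with $K=2$. By (17) and the identity $z(ta)=z(a)/t$,
$$
W^*=\inf_a\big(|a|+\max_jz_j(a)\big)=2\mathcal E .
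$$
Lemma 4 completes the proof. ∎

### 5.3 Main result

**Theorem 5.** *There are universal constants $c,C>0$ with the following property. Let the system (1) satisfy (A1) and (A2), let $f$ be any level, and let $0<\varepsilon\le1/2$. There is $S_0>0$, depending on the system and on $\varepsilon$, such that for $0<S<S_0$:*
$$
\begin{aligned}
\text{i)}\quad& c\,\mathcal M/\sqrt\Delta\ \le\ S\,t^*_\varepsilon(S)\ \le\ C\,\mathcal M;\\
\text{ii)}\quad& c\,\mathcal M^\circ/r_{\max}\ \le\ S\,t^*_\varepsilon(S)\ \le\ C\,\mathcal M^\circ/r_{\min};\\
\text{iii)}\quad& c\,\mathcal E\ \le\ S\,t^*_\varepsilon(S)\ \le\ C\,\mathcal E\ln^{3/2}N .
\end{aligned}
$$
*The upper bounds are attained by fields designed with the ABB Lyapunov law (9), with finitely many switches of $P$, and applied in open loop.*

**Proof.** Theorems 3 and 4 give $0<R'\le R<\infty$. By Theorems 1 and 2, $R'\le St^*_\varepsilon(S)\le6R$ for small $S$, with the upper bound realized as stated. Apply Theorems 3 and 4 again. ∎

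**Remark 2.** Suppose instead that the Hamiltonian has entries $r_{jl}v_{jl}(t)$, with independent complex controls $v_{lj}=\bar v_{jl}$ and $\sum_{j<l}|v_{jl}|^2\le S^2$. This is the type of model studied in [9,10]. The moduli of a trajectory form a motion with $\|v\|\le S$, as in the proof of Theorem 1. Conversely, a motion lifts to $\psi_j=e^{i\theta_j}x_j$, with constant phases, under the controls $iv_{jl}e^{i(\theta_j-\theta_l)}$. For this model, the inequalities of Theorem 5 hold for every $S>0$, without (A2), and also for exact transfer, $\varepsilon=0$.

## 6 Examples

In this section all nonzero couplings equal one, (A2) holds and $S$ is small. The sign $\asymp$ means equality up to constants independent of $N$. Let $b_n^-$ and $b_n^+$ be the least and greatest numbers of levels in a ball of radius $n$. Then
$$
\sum_{n=1}^D\sqrt{N/b_n^+}\ \le\ \mathcal M^\circ\ \le\ \sum_{n=1}^D\sqrt{N/b_n^-}. \tag{19}
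$$
The upper bound uses the uniform $\nu$. The lower bound follows by averaging over $j$ and applying Jensen's inequality, because $\sum_j\nu(B(j,n))\le b_n^+$.

### 6.1 Grids

On a cubic grid of fixed dimension $\mathsf d$, we have $b_n^\pm\asymp n^{\mathsf d}$ and $D\asymp N^{1/\mathsf d}$. Theorem 5 gives
$$
S\,t^*_\varepsilon(S)\asymp\begin{cases}N,&\mathsf d=1,\\ \sqrt N\,\ln N,&\mathsf d=2,\\ \sqrt N,&\mathsf d\ge3.\end{cases}
$$
For comparison, consecutive rotations along a spanning tree give $O(N)$. With one field, the commutator bound for a diagonal observable $O$ gives at most $D$, since $|O_j-O_l|\le d(j,l)\,\|[O,H_1]\|_{\mathrm{op}}$.

On a large square grid, the uniform superposition is already a worst case up to a constant. This follows from (18), the Jensen argument for (19), and the first claim of Lemma 4. By time reversal, preparing a W state from a localized excitation on a square array takes time $\asymp\sqrt N\ln N/S$ in the model of Remark 2.

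The square grid also shows that the logarithmic factor in Theorem 5 iii) cannot be made smaller than order $\sqrt{\ln N}$. For uniform $\nu$, we have $\mathcal D_\nu(\phi)\ge\frac1{2N}\sum_{\text{edges}}(\phi_j-\phi_l)^2$. All effective resistances in the grid are $O(\ln N)$ [22], so $\mathcal E\le C\sqrt{N\ln N}$.

### 6.2 A qubit register with one global field

Take $q$ qubits, a diagonal $H_0$ satisfying (A2), and $H_1=\sum_a\sigma_x^{(a)}$. The coupling graph is the hypercube, with $b_n^\pm=\sum_{h\le n}\binom qh$. In (19), the term $n=1$ is $\sqrt{N/(q+1)}$. The term $n=2$ is $O(\sqrt N/q)$, and each later term is $O(\sqrt N/q^{3/2})$. Hence
$$
S\,t^*_\varepsilon(S)\asymp\sqrt{2^q/q},
$$
although the diameter is only $q$.

### 6.3 Direct coupling to the target

If $f$ is coupled to every other level, as in [3], then $\nu=\delta_f$ gives $\mathcal M^\circ\le2$. So $St^*_\varepsilon(S)\asymp1$. For a star, $\mathcal M\ge\sqrt N$, because balls of radius less than one are singletons. The factor $\sqrt\Delta$ in Theorem 5 i) is therefore sharp.

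## 7 Conclusions

For weakly driven systems with a non-resonant spectrum and a connected coupling graph, the worst-case time to reach an eigenstate has been determined up to dimension-independent constants when the degrees or the coupling ratios are bounded. It is given by a majorizing measure integral, and switched approximate bang-bang Lyapunov control attains its order. For arbitrary couplings, the time has been determined within a factor $O(\ln^{3/2}N)$. The exact order remains open when large degrees and widely spread couplings occur together. The threshold $S_0$ and the number of switches have not been estimated.

## Appendix: Proof of Lemma 5

Discard the edges with $F_e=0$, and regard the others as intervals of length $L_e$. "Below" means away from the root. Let $F(y)$ be the mass below a point $y$, and put $J=\int\sqrt{F(y)}\,dy=\sum_eL_e\sqrt{F_e}$.

Let $h_j$ be the tree distance from $j$ to $f$. For $\rho\ge h_j$ we have $\nu(B(j,\rho))\ge1/2$. It therefore suffices to prove
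$$
I:=\sum_{j:\,\mu_j>0}\mu_j\int_0^{h_j}\mu(B(j,\rho))^{-1/2}d\rho\le31J .
$$

Let $A(y,\rho)$ be the set of vertices below $y$ whose tree distance from $y$ lies in $[\rho/4,\rho/2]$. If $j\in A(y,\rho)$, then $A(y,\rho)\subset B(j,\rho)$. For $\rho\le h_j$, the points $y$ with $j\in A(y,\rho)$ have total length $\rho/4$. Averaging over these points gives
$$
I\le4\int_0^\infty\frac{d\rho}\rho\int\sqrt{\mu(A(y,\rho))}\,dy . \tag{20}
$$

Say that an edge has class $n\ge0$ if $2^{-n-1}<F_e\le2^{-n}$. An edge has at most one child edge of its own class. So the edges split into maximal descending paths $\sigma$ of constant class, and a path to the root uses at most one such $\sigma$ from each class. For $\sigma$ of class $n$, put $F_\sigma=2^{-n}$ and let $L_\sigma$ be its length. Let $Q_\sigma$ be the integral of $F$ over the top edge of $\sigma$ and everything below that edge.

A vertex belongs to $A(y,\rho)$ for a set of points $y$ of length at most $\rho/4$. Hence
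$$
\int_\sigma\mu(A(y,\rho))\,dy\le F_\sigma\rho/4 .
$$
For $y$ in the interior of $\sigma$, the $\mu$-weighted sum of the tree distances from $y$ to the vertices below it equals the integral of $F$ below $y$, which is at most $Q_\sigma$. Markov's inequality gives $\mu(A(y,\rho))\le4Q_\sigma/\rho$. Applying Cauchy–Schwarz to the first estimate, we obtain
$$
\int_\sigma\sqrt{\mu(A(y,\rho))}\,dy\le\min\Big\{\tfrac12\sqrt{L_\sigma F_\sigma\rho},\ 2L_\sigma\sqrt{Q_\sigma/\rho}\Big\}.
$$
Integrate against $d\rho/\rho$, splitting at $\rho=4L_\sigma$. The result is at most
$$
2L_\sigma\sqrt{F_\sigma}+2\sqrt{L_\sigma Q_\sigma}\le3L_\sigma\sqrt{F_\sigma}+Q_\sigma/\sqrt{F_\sigma}.
$$

We have $\sum_\sigma L_\sigma\sqrt{F_\sigma}\le\sqrt2\,J$. A point $y$ contributes to $Q_\sigma$ only if its path to the root uses $\sigma$. The corresponding numbers $F_\sigma$ are distinct powers of two, each at least $F(y)$. Therefore
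$$
\sum_\sigma\frac{Q_\sigma}{\sqrt{F_\sigma}}\le\frac1{1-2^{-1/2}}\int\sqrt{F(y)}\,dy=(2+\sqrt2)J .
$$
By (20), $I\le4(2+4\sqrt2)J\le31J$. ∎
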